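# Monotone Measure-Preserving Maps from White Noise: Existence, Uniqueness, and Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport-based quantiles on an infinite-dimensional Hilbert space $\mathcal H$ depend on a reference distribution, and no non-trivial distribution on $\mathcal H$ is rotation invariant. We show that white noise, which does not live on $\mathcal H$, can serve as the reference. First, every Borel probability measure $P$ on $\mathcal H$ is the image of white noise under a unique cyclically monotone map, and this map is the Cameron–Martin gradient of a convex function. No assumption on $P$ is needed, although the transport cost is infinite. Second, the map depends continuously on $P$, and it is the limit of the Hilbertian McCann maps as the covariance of a Gaussian reference tends to the identity. If $P$ vanishes on Gaussian null sets, the map is almost surely invertible. This gives quantile functions and distribution-free rank functions that depend on $P$ and the inner product alone.

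## 1 Introduction

### 1.1 McCann's theorem and the choice of a reference

McCann (1995), extending Brenier (1991), proved that every probability measure $P$ on $\mathbb R^d$ is the image of the standard Gaussian measure $\gamma_d$ under an a.e. unique gradient of a convex function. This map serves as a quantile function. When $P$ has a density, its inverse serves as a distribution function. Both commute with rotations, because $\gamma_d$ is rotation invariant.

On a separable Hilbert space $\mathcal H$, Brenier-type theorems are due to Cuesta and Matrán (1989) and Ambrosio, Gigli and Savaré (2008, Theorem 6.2.10). González-Sanz, Hallin and Sen (2023) dispensed with moment assumptions. They prove existence when the source gives no mass to Lipschitz hypersurfaces, and uniqueness when, in addition, the target is boundedly supported. As references they propose cube measures and the law of $UG/\|G\|$, with $U$ uniform and $G$ Gaussian.

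Each of these references requires a basis and a sequence of scales, and the quantiles depend on that choice. This cannot be avoided on $\mathcal H$, where the only rotation-invariant law is $\delta_0$. Likewise, del Barrio, González-Sanz and Inouzhe Valdes (2026) prove convergence of finite-dimensional quantile maps when the references are the projections of one measure on $\mathcal H$, which excludes $(\gamma_d)_{d\ge1}$.

### 1.2 Measure transportation from white noise

The measures $\gamma_d$ are the projections of white noise $\gamma=N(0,1)^{\otimes\mathbb N}$, which gives mass zero to $\mathcal H=\ell^2$. We ask: *does McCann's theorem hold when the target lives on $\mathcal H$ and the source is white noise?* Theorem 2.2 shows that it does, for every target.

The usual arguments are unavailable. Every coupling $(W,X)$ of $\gamma$ and $P$ has $\|W-X\|=\infty$, and the correlation $\sum_k W_kX_k$ can be infinite even for Gaussian $P$. Monotonicity only compares points whose difference lies in $\mathcal H$, so each point is compared with a null set of others.

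The Wiener space theory of Feyel and Üstünel (2004) assumes a finite Cameron–Martin cost. The closest work on infinite costs is that of Kolesnikov and Zaev (2017). They treat certain quasi-product, exchangeable and stationary measures on $\mathbb R^{\mathbb N}$, and ask in general when an "optimal" map exists (their Problem 1.3). Theorem 2.2 answers this, with uniqueness, for the source $\gamma$ and all targets carried by $\ell^2$.

The proof combines two known dimension-free inequalities. One, due to Letrouit and Manole (2026) and Ruan (2026), controls the potential when the target is moved slightly. The other, the generalized Talagrand inequality of Kolesnikov (2004), controls the inverse map when the target is reweighted. The maps themselves have no dimension-free modulus of continuity, even for targets in the unit ball (Wang and Wang, 2026, Proposition 5). We show that the two inequalities together nevertheless control them along any weakly convergent sequence of targets.

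### 1.3 Stability and invertibility

Theorem 3.1 shows that the map $T_P$ depends continuously on $P$. It also identifies $T_P$ as the limit of the finite-dimensional maps, in any basis, and of the maps of González-Sanz, Hallin and Sen as their Gaussian source becomes white.

Theorem 3.2 shows that $T_P$ is invertible when $P$ vanishes on Gaussian null sets. In $\mathbb R^d$ one obtains this by exchanging source and target, but our problem has no such symmetry. We first prove injectivity on each coset $w+\mathcal H$, off a null set. An entropy identity then shows that this forces injectivity across cosets.

### 1.4 Statistical applications: canonical quantile and rank functions

The inverse $F_P$ of $T_P$ turns $X\sim P$ into an i.i.d. standard normal sequence without loss of information. Both maps are equivariant under translations, dilations and all rotations of $\mathcal H$, and neither needs moments or tuning parameters. Their empirical versions come from a semi-discrete problem in the span of the sample and are consistent (Corollary 3.3).

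## 2 Existence and uniqueness of monotone maps from white noise

### 2.1 Preliminaries: definitions and notation

#### 2.1.1 White noise and convexity

Identify $\mathcal H$ with $\ell^2\subset\Omega:=\mathbb R^{\mathbb N}$ through an orthonormal basis $(e_k)$, and let $\pi_n$ be the projection on the first $n$ coordinates. Write $\mathcal P(\mathcal H)$ for the Borel probability measures on $\mathcal H$, $\mathcal W_2$ for the quadratic Wasserstein distance and $\mathrm{KL}$ for relative entropy. Convergence in $\gamma$-probability is given by the complete metric
$$d(T,T')=\int\min(1,\|T-T'\|)\,d\gamma .$$

For $h\in\mathcal H$, the series $\langle w,h\rangle=\sum_k w_kh_k$ converges on a linear subspace of full measure containing $\mathcal H$. By the Cameron–Martin theorem, the translate $\gamma_h$ of $\gamma$ has density $\exp(\langle w,h\rangle-\|h\|^2/2)$. Translation by $h$ therefore preserves null sets and convergence in probability, and
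$$\mathrm{KL}(\gamma_h|\gamma)=\|h\|^2/2,\qquad \sup_A|\gamma_h(A)-\gamma(A)|\le\|h\|/2. \tag{1}$$

An orthogonal operator $U$ acts on $\Omega$, preserving $\gamma$, by $(U^*w)_k=\langle w,Ue_k\rangle$. Thus nothing below depends on the basis. For a Hilbert–Schmidt operator $A$, the series $Aw=\sum_k w_kAe_k$ converges a.s. in $\mathcal H$ and has law $N(0,AA^*)$.

The following notions are variants of those of Feyel and Üstünel (2000, 2004).

**Definition 2.1.** Let $T:\Omega\to\mathcal H$ be Borel.

(i) $T$ is *cyclically monotone* if, for all $m$ and $h_1,\dots,h_m\in\mathcal H$, with $h_{m+1}=h_1$,
$$\sum_{j=1}^m\langle T(w+h_j),h_{j+1}-h_j\rangle\le0\quad\text{for $\gamma$-a.e. }w. \tag{2}$$

(ii) $T$ is the *gradient of a convex function* if there are a Borel function $\psi:\Omega\to\mathbb R$, called a *potential*, and a Borel set $\Omega_0$ of full measure such that
$$\psi(w')\ge\psi(w)+\langle T(w),w'-w\rangle\quad\text{for all }w,w'\in\Omega_0\text{ with }w'-w\in\mathcal H. \tag{3}$$

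Summing (3) along a cycle shows that (ii) implies (i).

#### 2.1.2 Simple maps

We use two facts from McCann (1995). For $P\in\mathcal P(\mathbb R^d)$, exactly one coupling of $\gamma_d$ and $P$ has cyclically monotone support, and it is induced by the gradient of a convex function. Also, weak limits of couplings with cyclically monotone support have cyclically monotone support. Hence, in a fixed dimension, weak convergence of targets implies convergence in probability of the maps.

Let $P=\sum_i p_i\delta_{y_i}$ be finitely supported in $\mathcal H$, with distinct $y_i$ and $p_i>0$. Apply the first fact in any finite-dimensional subspace containing the $y_i$. This gives a function
$$\psi_P(w)=\max_i\{\langle w,y_i\rangle-c_i\},$$
unique up to a constant, whose $i$th *cell*, the convex set where $i$ attains the maximum, has measure $p_i$. The *simple map* $S_P$ equals $y_i$ on that cell. It satisfies (3) with potential $\psi_P$.

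### 2.2 The main theorem

#### 2.2.1 Existence and uniqueness

**Theorem 2.2.** *For every $P\in\mathcal P(\mathcal H)$ there is a $\gamma$-a.s. unique cyclically monotone map $T_P:\Omega\to\mathcal H$ with $T_P\#\gamma=P$. It is the gradient of a convex function.*

(a) [Equivariance] By uniqueness, the image of $P$ under $x\mapsto m+sUx$, with $s>0$ and $U$ orthogonal, has the map $w\mapsto m+sUT_P(U^*w)$. Similarly, $T_{P_1\otimes P_2}=T_{P_1}\oplus T_{P_2}$.

(b) [Gaussian targets] If $P=N(0,\Sigma)$ with $\Sigma e_k=\sigma_k^2e_k$ and $\sigma_k\ge0$, then $T_P(w)=\Sigma^{1/2}w$, with potential $\frac12\sum_k\sigma_k(w_k^2-1)$. When $\sum_k\sigma_k=\infty$, the correlation $\sum_k\sigma_kw_k^2$ is a.s. infinite. In that case $T_P$ is not of the form $A\nabla f(Aw)$ with $A$ Hilbert–Schmidt, since a Gaussian law carried by the range of such an $A$ has trace-class $\Sigma^{1/2}$. So a change of variables does not reduce the theorem to one on $\mathcal H$.

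(c) [Other invariant references] By Schoenberg's theorem, the atomless rotation-invariant laws on $\Omega$ are those of $RW$, with $W\sim\gamma$ and $R>0$ independent. Uniqueness fails unless $R$ is constant. Indeed, $R^2=\lim_n n^{-1}\sum_{k\le n}w_k^2$ is constant on cosets of $\mathcal H$. The maps $e_1\mathbf 1_{\{R\le r\}}$ and $e_1\mathbf 1_{\{w_1\ge c\}}$ therefore both satisfy (2), and for suitable $r,c$ they are distinct and have the same law.

#### 2.2.2 Four lemmas

**Lemma 2.3.** *Every cyclically monotone map $T$ is a limit in probability of simple maps.*

*Proof.* Write the points of $\Omega$ as $(u,z)$ with $u\in\mathbb R^n$, and set $T_{n,z}(w)=\pi_nT(\pi_nw,z)$. Apply (2) with $h_j\in\mathbb R^n$ and use Fubini's theorem. For a.e. $z$, every $m$ and Lebesgue-a.e. $(u_1,\dots,u_m)$, we get
$$\sum_j\langle\pi_nT(u_j,z),u_{j+1}-u_j\rangle\le0 .$$
This is a closed condition on the $m$ points of the graph. Hence the coupling induced by $\pi_nT(\cdot,z)$ has cyclically monotone support, and $T_{n,z}$ is a limit of simple maps by Section 2.1.2.

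Given $\varepsilon>0$, choose $G$ depending on finitely many coordinates with $d(T,G)\le\varepsilon$. For large $n$, the Gaussian average over $z$ of $d(T_{n,z},G)$ equals $d(\pi_nT,G)$, which is less than $2\varepsilon$. So $d(T_{n,z},T)\le3\varepsilon$ for a set of $z$ of positive measure. ∎

The next lemma is a special case of the inequality of Letrouit and Manole (2026) and Ruan (2026). We include a short proof which, like Ruan's, decomposes a variance over cells.

**Lemma 2.4.** *For finitely supported $P$ and $Q$, $\operatorname{Var}_\gamma(\psi_P-\psi_Q)\le\mathcal W_2^2(P,Q)$.*

*Proof.* Let $\sum_{i=1}^N m_i\delta_{(x_i,x_i+v_i)}$ be an optimal coupling, with all $m_i>0$. Choose orthonormal vectors $z_i$ orthogonal to all $x_j$ and $v_j$, and put $y_i(t)=x_i+tv_i+\varepsilon z_i$. For $\varepsilon>0$ the $y_i(t)$ are linearly independent. Let $W$ be standard Gaussian in the span of all the $x_i,v_i,z_i$.

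Let $M_i(t,c)$ be the probability that $i$ maximizes $\langle W,y_i(t)\rangle-c_i$. It is the distribution function of a non-degenerate Gaussian vector, evaluated at $(c_j-c_i)_{j\ne i}$. So $M$ is smooth, and $\partial_cM$ has positive off-diagonal entries and zero row and column sums. Its kernel therefore consists of the constant vectors, and its range of the vectors with sum zero. By the implicit function theorem, the unique solution $c(t)$ of $M(t,c)=m$, $\sum_ic_i=0$, is smooth.

Put $\psi_t=\max_i\{\langle W,y_i(t)\rangle-c_i(t)\}$. Fix $t$, let $I$ be the maximizing index, and let $b_i$ and $C_i$ be the mean and covariance of $W$ given $I=i$. The cells are convex, so $C_i\le\mathrm{Id}$ (Brascamp and Lieb, 1976). Almost surely,
$$u:=\partial_t\psi_t=\langle W-b_I,v_I\rangle+f_I+\mathbb Eu$$
for some numbers $f_i$ with $\mathbb Ef_I=0$. Gaussian integration by parts gives $\mathbb E[W\psi_t]=\sum_i m_iy_i(t)$. Differentiating in $t$ gives $\mathbb E[Wu]=\mathbb Ev_I$, that is,
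$$\mathbb E[f_Ib_I]=\mathbb E[(\mathrm{Id}-C_I)v_I]. \tag{4}$$

Replacing each $c_j$ by $c_j-s\langle h,y_j(t)\rangle$ amounts to translating $W$ by $sh$, and so changes $M_i$ at the rate $m_i\langle b_i,h\rangle$ at $s=0$. By linear independence, every variation of $c$ has this form. Since $(m_if_i)_i$ lies in the range of $\partial_cM$, there is an $h$ with $\langle b_i,h\rangle=f_i$ for all $i$.

The law of total variance gives $\mathbb E\langle(\mathrm{Id}-C_I)h,h\rangle=\mathbb Ef_I^2$. Pairing (4) with $h$ and using the Cauchy–Schwarz inequality, we obtain $\mathbb Ef_I^2\le\mathbb E\langle(\mathrm{Id}-C_I)v_I,v_I\rangle$. Hence
$$\operatorname{Var}u=\mathbb E\langle C_Iv_I,v_I\rangle+\mathbb Ef_I^2\le\mathbb E\|v_I\|^2=\mathcal W_2^2(P,Q).$$
Integration over $t\in[0,1]$ gives the same bound for $\operatorname{Var}(\psi_1-\psi_0)$.

As $\varepsilon\to0$, the gradients of $\psi_0$ and $\psi_1$ stay bounded and converge in probability to $S_P$ and $S_Q$. By the Gaussian Poincaré inequality, the centered potentials converge in $L^2$. ∎

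The third lemma is a semi-discrete form of the inequality of Kolesnikov (2004); see also Kolesnikov and Zaev (2017, Theorem 2.2).

**Lemma 2.5.** *Let $P\ll Q$ be finitely supported. There are $\Omega$-valued random variables $W\sim\gamma$ and $W'$ such that*
$$S_P(W)=S_Q(W')\ \text{a.s.},\qquad \mathbb E\|W-W'\|^2\le2\,\mathrm{KL}(P|Q),\qquad \mathrm{KL}(\mathrm{Law}(W')|\gamma)=\mathrm{KL}(P|Q).$$

*Proof.* It suffices to work in the span of the atoms of $Q$, and to give $W$ and $W'$ the same independent complementary component. Let $i$ range over the atoms of $P$. Denote by $p_i,q_i$ their masses under $P$ and $Q$, by $V_i,V_i'$ their cells, and by $c_i,c_i'$ their constants. Let $V_i^t$ be the cells for the constants $(1-t)c_i+tc_i'$. Then $(1-t)V_i+tV_i'\subset V_i^t$ and $\sum_i\gamma(V_i^t)=1$.

Let $\mu_i^t$ be the displacement interpolation between $\gamma(\cdot|V_i)$ and $\gamma(\cdot|V_i')$, and let $d_i$ be the $\mathcal W_2$-distance between these two measures. The measure $\mu_i^t$ is carried by $V_i^t$, and $\mathrm{KL}(\cdot|\gamma)$ is $1$-convex along displacement interpolations (Villani, 2003, Theorem 5.15). Therefore
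$$-\log\gamma(V_i^t)\le\mathrm{KL}(\mu_i^t|\gamma)\le-(1-t)\log p_i-t\log q_i-\tfrac12t(1-t)d_i^2 .$$
Multiplying by $p_i$, summing and using Jensen's inequality, we find
$$\tfrac12t(1-t)\sum_i p_id_i^2\le\sum_i p_i\log\frac{\gamma(V_i^t)}{p_i}+t\,\mathrm{KL}(P|Q)\le t\,\mathrm{KL}(P|Q).$$
Dividing by $t$ and letting $t\to0$ gives $\sum_i p_id_i^2\le2\,\mathrm{KL}(P|Q)$.

Now draw $i$ with probability $p_i$, and draw $(W,W')$ from the optimal coupling of $\gamma(\cdot|V_i)$ and $\gamma(\cdot|V_i')$. The law of $W'$ has density $\sum_i(p_i/q_i)\mathbf 1_{V_i'}$ with respect to $\gamma$, which gives the last identity. ∎

The fourth lemma turns a one-sided comparison into convergence. Small translations play a similar role in Kolesnikov and Zaev (2017, Section 3).

**Lemma 2.6.** *Let $S_n,S_n'$ be simple maps whose laws form a tight family. Suppose that, for every unit vector $e$ and every $t>0$,*
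$$\langle S_n(w)-S_n'(w+te),e\rangle_+\to0\quad\text{in probability}. \tag{5}$$
*Then $d(S_n,S_n')\to0$.*

*Proof.* Put $a_n=\arctan\langle S_n,e\rangle$ and $a_n'=\arctan\langle S_n',e\rangle$. The function $a_n'(\cdot+te)-a_n'$ is non-negative by monotonicity, and its integral is at most $\pi t/2$ by (1). So (5) gives $\limsup_n\int(a_n-a_n')_+\,d\gamma\le\pi t/2$. Letting $t\to0$, and repeating the argument with $-e$, we get $a_n-a_n'\to0$ in $L^1$.

By tightness, $\langle S_n-S_n',e\rangle\to0$ in probability, so $d(\pi_mS_n,\pi_mS_n')\to0$ for each $m$. Tightness also makes $d(S_n,\pi_mS_n)$ and $d(S_n',\pi_mS_n')$ tend to zero as $m\to\infty$, uniformly in $n$. ∎

#### 2.2.3 Proof of Theorem 2.2

*(i) [Convergence of simple maps.]* Let $P_n$ and $Q_n$ be finitely supported and converge weakly to $P$. We claim that
$$d(S_{P_n},S_{Q_n})\to0. \tag{6}$$
By Strassen's theorem there are $\delta_n\to0$ and couplings $(X_n,Y_n)$ of $P_n$ and $Q_n$ such that $\|X_n-Y_n\|\le\delta_n$ with probability at least $1-\delta_n$. Let $\bar P_n$ and $\bar Q_n$ be the conditional laws of $X_n$ and $Y_n$ given this event. All four sequences of measures are tight, and
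$$\mathcal W_2(\bar P_n,\bar Q_n)\le\delta_n,\qquad \max\{\mathrm{KL}(\bar P_n|P_n),\mathrm{KL}(\bar Q_n|Q_n)\}\le-\log(1-\delta_n).$$

By Lemma 2.4, the difference $u_n=\psi_{\bar P_n}-\psi_{\bar Q_n}$, normalized to have mean zero, tends to zero in $L^2$. By (3),
$$t\langle S_{\bar P_n}(w)-S_{\bar Q_n}(w+te),e\rangle\le u_n(w+te)-u_n(w).$$
The right-hand side tends to zero in probability, so Lemma 2.6 gives $d(S_{\bar P_n},S_{\bar Q_n})\to0$.

Next, take $(W_n,W_n')$ from Lemma 2.5, with $S_{\bar P_n}(W_n)=S_{P_n}(W_n')$. Monotonicity of $S_{P_n}$ between $W_n+te$ and $W_n'$ gives
$$t\langle S_{\bar P_n}(W_n)-S_{P_n}(W_n+te),e\rangle\le\|S_{\bar P_n}(W_n)-S_{P_n}(W_n+te)\|\,\|W_n-W_n'\|.$$
The first factor on the right is bounded in probability, by tightness and because $\gamma_{te}\ll\gamma$. The second tends to zero in $L^2$. Since $W_n\sim\gamma$, Lemma 2.6 gives $d(S_{\bar P_n},S_{P_n})\to0$. The same argument applies to $Q_n$, and (6) follows.

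*(ii) [Existence and uniqueness.]* Applied to pairs of subsequences, (6) shows that $(S_{P_n})$ is Cauchy. Its limit $T_P$ has law $P$, satisfies (2), and does not depend on the sequence $(P_n)$.

If $T$ is cyclically monotone with law $P$, Lemma 2.3 gives simple maps $S_{Q_n}\to T$. Then $Q_n\to P$ weakly, so $T=T_P$.

*(iii) [The potential.]* Let $\psi_n$ be $\psi_{P_n}$, normalized to have median zero. We show that $(\psi_n)$ is totally bounded for $d$. Fix $\varepsilon<1/4$ and a compact set $K$ with $P_n(K)\ge1-\varepsilon$ for all $n$, and put $R=\max_{x\in K}\|x\|$. Let $g_n$ be the maximum of those affine pieces of $\psi_n$ whose slope lies in $K$. Then $g_n=\psi_n$ with probability at least $1-\varepsilon$.

The Poincaré inequality gives $\operatorname{Var}g_n\le R^2$. Both $\{g_n\ge0\}$ and $\{g_n\le0\}$ have probability at least $1/4$, so $|\mathbb Eg_n|\le2R$. Applied conditionally on $\pi_m$, the same inequality gives
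$$\|g_n-\mathbb E[g_n|\pi_m]\|_{L^2}\le\sup_{x\in K}\|x-\pi_mx\|,$$
which tends to zero as $m\to\infty$. For fixed $m$, the functions $\mathbb E[g_n|\pi_m]$ are $R$-Lipschitz on $\mathbb R^m$ and have bounded means, so they form a relatively compact set in $L^2(\gamma_m)$. Thus $(g_n)$ is totally bounded. Since $d(g_n,\psi_n)\le\varepsilon$ and $\varepsilon$ is arbitrary, so is $(\psi_n)$.

Along a subsequence, $\psi_n\to\psi$ and $S_{P_n}\to T_P$ on a set of full measure, and (3) passes to the limit on that set. ∎

## 3 Stability of transport maps and an invertibility theorem

### 3.1 A stability result

**Theorem 3.1.** *Let $P,Q\in\mathcal P(\mathcal H)$.*

*(i) The correspondence $P\mapsto T_P$ is a homeomorphism from $\mathcal P(\mathcal H)$, with weak convergence, onto the set of cyclically monotone maps, with convergence in probability.*

*(ii) If $\mathcal W_2(P,Q)<\infty$, then $T_P$ and $T_Q$ have potentials $\psi,\psi'$ with $\|\psi-\psi'\|_{L^2(\gamma)}\le\mathcal W_2(P,Q)$.*

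*(iii) If $\kappa:=\mathrm{KL}(P|Q)<\infty$, there are random variables $W\sim\gamma$ and $W'$ with*
$$T_P(W)=T_Q(W')\ \text{a.s.},\qquad\mathbb E\|W-W'\|^2\le2\kappa,\qquad\mathrm{KL}(\mathrm{Law}(W')|\gamma)\le\kappa .$$

*(iv) Let $A_n$ be self-adjoint Hilbert–Schmidt operators with $A_nx\to x$ for all $x\in\mathcal H$. Let $G_n:\mathcal H\to\mathcal H$ be Borel and, $N(0,A_n^2)$-a.e., a subgradient of a proper convex function. If $G_n\#N(0,A_n^2)\to P$ weakly, then $G_n(A_nw)\to T_P(w)$ in probability.*

With $A_n$ injective and target $P$, part (iv) applies to the maps of González-Sanz, Hallin and Sen (2023, Theorem 2.3). With $A_n=\pi_n$, it says that the McCann maps from $\gamma_n$ to $\pi_n\#P$ converge to $T_P$.

### 3.2 An invertibility result

As in González-Sanz, Hallin and Sen (2023), call $P$ *regular* if it vanishes on every Borel set that is null for all non-degenerate Gaussian measures on $\mathcal H$. In finite dimension, this is absolute continuity.

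Say that $T$ is *injective on cosets* if there is a set of full measure in which $T(w)=T(\tilde w)$ and $w-\tilde w\in\mathcal H$ imply $w=\tilde w$. Say that $T$ is *invertible* if $F\circ T=\mathrm{Id}$ a.s. for some Borel map $F:\mathcal H\to\Omega$.

**Theorem 3.2.** *(i) A cyclically monotone map is invertible if and only if it is injective on cosets.*

*(ii) If $P$ is regular, then $T_P$ is invertible. Its inverse $F_P$ satisfies $F_P\#P=\gamma$ and $T_P\circ F_P=\mathrm{Id}$, $P$-a.s.*

Some assumption is needed in (ii), since invertibility fails if $P$ has an atom or is carried by a closed hyperplane. We do not know whether it suffices that $P$ give no mass to Lipschitz hypersurfaces.

Part (ii) also yields a polar factorization. Every Borel map $u:\Omega\to\mathcal H$ with regular law $P$ is, in an a.s. unique way, a cyclically monotone map composed with a $\gamma$-preserving one, namely $u=T_P\circ(F_P\circ u)$.

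**Corollary 3.3.** *Let $P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $P$. Then $d(T_{P_n},T_P)\to0$ a.s. If $P$ is regular and $R_{n,i}$ is the Gaussian barycenter of the cell of $X_i$, then, for every $k$,*
$$\frac1n\sum_{i=1}^n\big|(R_{n,i})_k-F_P(X_i)_k\big|^2\to0\quad\text{a.s.}$$

*Proof.* Almost surely $P_n\to P$ weakly, so Theorem 3.1(i) gives the first claim. For the second, take a bounded continuous $g$ with $\|g-(F_P)_k\|_{L^2(P)}\le\varepsilon$. By Jensen's inequality on each cell,
$$\frac1n\sum_i|(R_{n,i})_k-g(X_i)|^2\le\int|w_k-g(T_{P_n})|^2d\gamma\longrightarrow\int|w_k-g(T_P)|^2d\gamma\le\varepsilon^2 .$$
Conclude with the law of large numbers for $|g-(F_P)_k|^2$, letting $\varepsilon\to0$ along a sequence. ∎

### 3.3 Proof of Theorem 3.1

*(i)* Let $P_n\to P$ weakly. By the construction of $T_{P_n}$, there is a finitely supported $Q_n$ within Prokhorov distance $1/n$ of $P_n$ with $d(S_{Q_n},T_{P_n})\le1/n$. Then $S_{Q_n}\to T_P$, so $T_{P_n}\to T_P$. Conversely, convergence in probability implies convergence of laws.

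*(ii)* Let $(X,X+D)$ be an optimal coupling. Take finitely-valued variables $X_n\to X$ in probability and $D_n\to D$ in $L^2$. Let $\psi_n$ and $\psi_n'$ be the potentials of the simple maps for the laws of $X_n$ and $X_n+D_n$. Normalize them so that $\psi_n$ has median zero and $\psi_n-\psi_n'$ has mean zero.

Lemma 2.4 gives $\|\psi_n-\psi_n'\|_{L^2}\le\|D_n\|_{L^2}$. By step (iii) of Section 2.2.3, $(\psi_n)$ is bounded in probability, so the medians of $\psi_n'$ are bounded. The same step then shows that, along a subsequence, both sequences converge a.s. to potentials of $T_P$ and $T_Q$. Fatou's lemma gives the bound.

*(iii)* Let $q_n:\mathcal H\to\mathcal H$ be finitely-valued Borel maps converging pointwise to the identity. Put $P_n=q_n\#P$ and $Q_n=q_n\#Q$, so that $\mathrm{KL}(P_n|Q_n)\le\kappa$. Take $(W_n,W_n')$ from Lemma 2.5.

The $\gamma$-densities of the $W_n'$ have bounded entropy and are therefore uniformly integrable. In particular, a subsequence of $(W_n,W_n')$ converges in law on $\Omega\times\Omega$ to some $(W,W')$. Both inequalities pass to the limit by lower semicontinuity.

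By uniform integrability, $T_P(W_n)-S_{P_n}(W_n)$ and $T_Q(W_n')-S_{Q_n}(W_n')$ tend to zero in probability. Hence so does $T_P(W_n)-T_Q(W_n')$. On the other hand, this difference converges in law to $T_P(W)-T_Q(W')$. To see this, approximate $T_P$ and $T_Q$ in $\gamma$-probability by continuous maps; uniform integrability makes the error uniform in $n$. Thus $T_P(W)=T_Q(W')$ a.s.

*(iv)* Put $X_n(w)=G_n(A_nw)$. With $z_j=A_n(w+h_j)$, for a.e. $w$,
$$\sum_j\langle A_nX_n(w+h_j),h_{j+1}-h_j\rangle=\sum_j\langle G_n(z_j),z_{j+1}-z_j\rangle\le0 ,$$
so $A_nX_n$ is cyclically monotone. The $A_n$ are uniformly bounded, and hence converge to the identity uniformly on compact sets. The laws of the $X_n$ are tight, so $d(A_nX_n,X_n)\to0$. The law of $A_nX_n$ therefore tends to $P$, and (i) applies. ∎

### 3.4 Proof of Theorem 3.2

A regular measure may be singular to all of its non-zero translates. The first lemma provides approximate translations instead. It decomposes $P$ along lines, in the manner of Alberti and Marchese (2016).

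We use Rainwater's lemma (Rudin, 1980, Lemma 9.4.3). Let $\mathcal F$ be a convex, weakly compact set of probability measures on a compact metric space. If a finite measure is singular to each member of $\mathcal F$, then it is carried by a Borel set that is null for all of them.

**Lemma 3.4.** *Let $P$ be regular, $\|e\|=1$ and $0<\varepsilon<1/2$. There are $s>0$ and a probability measure on $\{(x,x'):\|x'-x-se\|\le\varepsilon s\}$ whose two marginals are at most $P/(1-\varepsilon)$.*

*Proof.* Let $B$ be the closed ball with center $e$ and radius $\varepsilon$. Call a finite measure *ruled* if it is the image of $g(x,v,t)\,\Lambda(dx,dv)\,dt$ under $(x,v,t)\mapsto x+tv$, for some probability measure $\Lambda$ on $\mathcal H\times B$ and some integrable $g\ge0$. This class is stable under countable sums of finite total mass. It also contains every finite measure that is absolutely continuous with respect to one of its members.

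We claim that $P$ is ruled. Among Borel sets $A$ with $P|_A$ ruled, choose one of maximal measure. By the Lebesgue decomposition, $P|_{A^c}$ is singular to every ruled measure. Suppose that $P(K)>0$ for some compact $K\subset A^c$. Put $L=1+2\operatorname{diam}K$, and consider the compact sets
$$B_j=B\cap\{(x'-x)/t:\ x,x'\in K,\ 1/j\le t\le L\}.$$
Let $\lambda_{x,v}$ be the uniform law on the segment $x+[-L,L]v$. The mixtures of the $\lambda_{x,v}$ over $(x,v)\in K\times B_j$ form a convex, weakly compact set of ruled measures on the compact set $K+[-L,L]B_j$. Rainwater's lemma gives a Borel set $N_j\subset K$ with $P(N_j)=P(K)$ that is null for all of them. (If $B_j$ is empty, take $N_j=K$.) Let $N=\bigcap_jN_j$.

If a line with direction $v\in B$ meets $K$ in two points, then $v\in B_j$ for some $j$, and the intersection of the line with $K$ lies in one of the above segments. So $N$ has length zero on every line with direction in $B$.

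Let $\mu$ be a non-degenerate Gaussian measure. Its Cameron–Martin space is dense and so contains some $v\in B$. Fubini's theorem gives $\int\mu(N-tv)\,dt=0$, and quasi-invariance gives $\mu(N)=0$. Regularity now yields $P(N)=0$, a contradiction. The claim follows.

Let $g$ and $\Lambda$ represent $P$. Consider the image of
$$\min\{g(x,v,t),g(x,v,t+s)\}\,\Lambda(dx,dv)\,dt$$
under $(x,v,t)\mapsto(x+tv,\,x+(t+s)v)$. It is carried by the required set, and both its marginals are at most $P$. Its mass tends to $1$ as $s\to0$, by continuity of translations in $L^1$. Take $s$ small and normalize. ∎

**Lemma 3.5.** *If $P$ is regular, then $T=T_P$ is injective on cosets.*

*Proof.* Fix $k$ and apply Lemma 3.4 with $e=e_k$ and $\varepsilon_n\to0$. This gives $s_n>0$ and marginals $P_n^0,P_n^1$ with $\mathrm{KL}(P_n^j|P)\to0$ for $j=0,1$. Let $T_n^0$ and $T_n^1$ be their maps.

The translate of $P_n^0$ by $s_ne_k$ has the map $T_n^0+s_ne_k$, and lies within $\mathcal W_2$-distance $\varepsilon_ns_n$ of $P_n^1$. By Theorem 3.1(ii), the maps $T_n^j$ therefore have potentials $\psi_n^j$ such that $u_n:=(\psi_n^1-\psi_n^0)/s_n$ satisfies
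$$\|u_n-w_k\|_{L^2(\gamma)}\le\varepsilon_n. \tag{7}$$
Let $\Omega_n$ be a Borel set of full measure on which (3) holds for both potentials. Adding the two inequalities shows that, for $a,b\in\Omega_n$ with $b-a\in\mathcal H$,
$$T_n^0(a)=T_n^1(b)\quad\Longrightarrow\quad u_n(b)\le u_n(a). \tag{8}$$

Fix $\eta>0$. Let $E_n^j$ be the set of $w$ for which some $a\in\Omega_n$ satisfies
$$T_n^j(a)=T(w),\qquad\|a-w\|\le\eta,\qquad|u_n(a)-a_k|\le\eta. \tag{9}$$
This set is analytic, hence universally measurable. Take $(W,W')$ from Theorem 3.1(iii) for the pair $(P_n^j,P)$. By (7) and Markov's inequality, (9) holds for $a=W$ and $w=W'$ with probability tending to one. By Pinsker's inequality, the law of $W'$ tends to $\gamma$ in total variation. Hence $\gamma(E_n^j)\to1$. Along a subsequence, a.e. $w$ belongs to $E_n^0\cap E_n^1$ for all large $n$.

Let $w,\tilde w$ be two such points with $w-\tilde w\in\mathcal H$ and $T(w)=T(\tilde w)$. For large $n$, choose $a$ as in (9) for $w\in E_n^0$, and $b$ as in (9) for $\tilde w\in E_n^1$. Then (8) gives
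$$\tilde w_k-2\eta\le u_n(b)\le u_n(a)\le w_k+2\eta .$$
By symmetry, $|w_k-\tilde w_k|\le4\eta$. Intersecting these sets of full measure over all $k$ and all rational $\eta>0$ proves the lemma. ∎

The last step uses the fact that a statistic which loses no relative entropy is sufficient (Kullback and Leibler, 1951). Üstünel (2009) gives an entropy criterion in a similar spirit for the invertibility of adapted shifts.

*Proof of Theorem 3.2.* Invertibility clearly implies injectivity on cosets. Conversely, let $T=T_P$ be injective on cosets. Fix $k$ and put $P'=T\#\gamma_{e_k}$. The map $T(\cdot+e_k)$ is cyclically monotone with law $P'$, so it equals $T_{P'}$ by Theorem 2.2. By (1), $\mathrm{KL}(P'|P)\le1/2$. Theorem 3.1(iii) gives $W\sim\gamma$ and $W'$, with law absolutely continuous with respect to $\gamma$, such that
$$T(W+e_k)=T(W')\ \text{a.s.},\qquad\mathbb E\|W-W'\|^2\le2\,\mathrm{KL}(P'|P).$$
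The points $W+e_k$ and $W'$ a.s. avoid any given null set and differ by an element of $\mathcal H$. Injectivity on cosets forces $W'=W+e_k$. Consequently $\mathrm{KL}(P'|P)\ge1/2$.

Let $\ell=e^{w_k-1/2}$ and $\bar\ell=\mathbb E_\gamma[\ell\,|\,T]$. Then $\bar\ell=(dP'/dP)\circ T$, so
$$\int\bar\ell\log\bar\ell\,d\gamma=\mathrm{KL}(P'|P)=\frac12=\int\ell\log\ell\,d\gamma .$$
Since $x\log x$ is strictly convex, this equality in Jensen's inequality implies $\ell=\bar\ell$ a.s. Thus every coordinate $w_k$ is a.s. a Borel function of $T(w)$, which proves (i).

Part (i) and Lemma 3.5 give the invertibility in (ii). The two identities for $F_P$ follow from $F_P\circ T_P=\mathrm{Id}$ and $T_P\#\gamma=P$. ∎
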